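\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,mdframed}
\usepackage[round]{natbib}

\newmdtheoremenv{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\title{An Optimal Hybrid Bound and a Hardcore Lemma\\ for Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a tight bound on how well an efficient observer can distinguish two products of quantum states. If the $i$-th pair of factors can be distinguished with advantage at most $\epsilon_i$, the standard hybrid argument bounds the total advantage by $\sum_i\epsilon_i$, which says nothing once the sum reaches $1$. For circuits with quantum advice, we replace this by $1-\prod_i(1-\epsilon_i)$, up to an arbitrarily small inverse-polynomial term. The proof tracks the overlap of the states rather than their distance. Its main step is a tight quantum hardcore lemma: any two states at computational distance $\epsilon$ are indistinguishable from two states at trace distance at most $\epsilon$. The same lemma yields pseudorandom bits at the optimal rate against quantum side information, and a tight error bound for sequential quantum processes.
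\end{abstract}

\section{Introduction}

A cryptographic object is often only weakly secure, in that an efficient adversary can tell it from its ideal version with some advantage $\epsilon$ that is not negligible. Constructions that amplify such an object use many copies of it, and so they need to know how the advantage accumulates. The usual answer is the hybrid argument, which gives $m\epsilon$ for $m$ copies. For classical distributions the correct answer is $1-(1-\epsilon)^m$ \citep{geier}. The classical proofs run a distinguisher many times on the same sample, which cannot be done with a single copy of a quantum state. To our knowledge it has remained open whether this bound, or the closely related hardcore lemma, extends to quantum states.

We show that both do. Our starting point is the treatment of a similar linear bound, the simulation lemma of reinforcement learning, by \citet{lobel}. They make that bound tight by following the probability mass that two processes share, which decays geometrically. The obstacle in our setting is that computationally close states may share nothing at all. We prove that they can always be replaced, undetectably, by states whose overlap is as large as it appears to be. We then derive the tight hybrid bound, and apply the same replacement to randomness extraction and to sequential processes.

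\section{Background and Related Work}

A state is a density operator on $n$ qubits. A \textit{test of size $s$} consists of an advice register in an arbitrary fixed state, a circuit of at most $s$ arbitrary two-qubit unitaries on the input and the advice, and a measurement of one qubit. Either outcome may be designated as accepting. The test accepts $\rho$ with probability $\tr E\rho$ for an operator $0\le E\le I$, called its \textit{effect}. We write $\T_s$ for the set of these effects. At most $2s+1$ advice qubits matter, so after purifying we may take the advice to be a pure state on $4s+2$ qubits. Thus $\T_s$ is compact, and it is closed under $E\mapsto I-E$.

The computational distance and the trace distance are
$$\Delta_s(\rho,\sigma)=\max_{E\in\T_s}\tr E(\rho-\sigma),\qquad
\Delta(\rho,\sigma)=\max_{0\le E\le I}\tr E(\rho-\sigma)=\tfrac12\lVert\rho-\sigma\rVert_1 .$$
We call $1-\Delta(\rho,\sigma)$ the \textit{overlap} of the two states. For probability vectors $p,q$ it equals $\sum_x\min(p_x,q_x)$. Three lines of work bear on our result.

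\paragraph{Overlap}
\citet{lobel} show that two Markov chains whose rows are within total variation distance $\epsilon$ keep an overlap of $(1-\epsilon)^t$ after $t$ steps, and they deduce an optimal bound on value error. For products of quantum states, the analogous inequality was proved only recently, by \citet[Theorem 3.6]{nuradha}:
\begin{equation}
1-\Delta(\rho_1\otimes\rho_2,\ \sigma_1\otimes\sigma_2)\ \ge\ \big(1-\Delta(\rho_1,\sigma_1)\big)\big(1-\Delta(\rho_2,\sigma_2)\big).
\label{eq:supermult}
\end{equation}
We use this inequality below. It concerns unbounded observers, and gives no information when the states are orthogonal but hard to tell apart.

\paragraph{Classical Hardcore Lemmas}
The hardcore lemma of \citet{impagliazzo} says that a mildly hard function is very hard on a dense set of inputs. \citet{holenstein} obtained the optimal density and used it to extract pseudorandom bits, and \citet{maurer} gave a version for indistinguishability. The loss of indistinguishability under repetition was studied by \citet{halevi}. \citet{geier} proved the tight product bound by a direct reduction and applied it to weak oblivious transfer. \citet{marcussen} also analyze products by replacing distributions with indistinguishable ones.

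\paragraph{Quantum Hardness Amplification}
\citet{chen} prove a min-max theorem for quantum circuits. They also show that the gap amplification used in classical proofs fails on quantum inputs, as does the general form of the dense model theorem. The closest quantum result to ours is by \citet{bostanci}, who prove a parallel repetition theorem and an XOR lemma with uniform reductions. Those results bound an adversary who must succeed on every copy, whereas here success on any one copy is enough.

Several of our tools come from elsewhere. The outer min-max argument is Nisan's, as reported by \citet{impagliazzo}. It leads to a system of operator inequalities that also describes the joint measurability of two binary measurements \citep{wolf}. We solve this system with value functions and Schur complements, as is done for other operator inequalities in linear-quadratic control \citep{willems} and spectral factorization \citep{dritschel}. Our contribution at this step is a solution that a small circuit can measure on one copy of a state.

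\section{Main Result}

We consider $m$ pairs of $n$-qubit states, which need not be efficiently preparable, and assume that
\begin{equation}
\forall i:\quad \Delta_S(\rho_i,\sigma_i)\le\epsilon_i\le 1 .
\label{eq:condition}
\end{equation}
Our goal is to bound the advantage of tests of a smaller size $s\ge1$ on the two products. Below, $\poly$ denotes a universal polynomial, $\lVert\cdot\rVert$ is the operator or Euclidean norm, and a scalar in an operator expression stands for that multiple of $I$. For a Hermitian operator $X$ and a vector $x$ we write $X[x]=\langle x,Xx\rangle$.

\subsection{Standard Hybrid Argument}

The hybrid argument changes one factor at a time, and treats the other factors as advice. For any states it gives
\begin{equation}
\Delta_s\Big(\bigotimes_i\rho_i,\ \bigotimes_i\sigma_i\Big)\ \le\ \sum_i\Delta_s(\rho_i,\sigma_i).
\label{eq:hybrid}
\end{equation}
Each factor is charged in full, even when an earlier factor has already revealed the answer. We will therefore use Equation \ref{eq:hybrid} only on very small distances, where little is lost.

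The classical hardcore lemma avoids the overcounting by splitting each distribution into a core of weight $1-\epsilon$ and a remainder, so that the two cores are almost perfectly indistinguishable. That statement is false for quantum states. Two pure qubit states at trace distance $\epsilon\in(0,1)$ have no nontrivial convex decompositions. The cores would have to be the states themselves, which a single gate distinguishes with advantage $\epsilon$. We will instead keep only a consequence of the splitting, namely that the pair looks like a pair with overlap $1-\epsilon$.

\subsection{Interpolating Between Operators}
\label{sec:interp}

We first describe how two effects can certify that a pair has small overlap. Let $\K_\epsilon$ be the compact convex set of pairs of states $(\rho',\sigma')$ with $\Delta(\rho',\sigma')\le\epsilon$. For operators $0\le A,B\le I$, define
$$v(A,B)=\max_{(\rho',\sigma')\in\K_\epsilon}\ \tr A\rho'-\tr B\sigma'.$$
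Suppose a pair has distance $d>\epsilon$. Replacing $\sigma'$ by $\sigma'+(1-\epsilon/d)(\rho'-\sigma')$ brings it into $\K_\epsilon$, and changes $\tr B\sigma'$ by at most $d-\epsilon$. The constraint can therefore be exchanged for a penalty. With $\rho',\sigma'$ now ranging over all states,
\begin{align*}
v(A,B)\quad&=\quad\max_{\rho',\sigma'}\ \tr A\rho'-\tr B\sigma'-\max\big(\Delta(\rho',\sigma')-\epsilon,\ 0\big)\\
&=\quad\max_{\rho',\sigma'}\ \min_{0\le Z\le\lambda\le1}\ \tr (A-Z)\rho'+\tr (Z-B)\sigma'+\lambda\epsilon\\
&=\quad\min_{0\le Z\le\lambda\le1}\ \max_{\rho',\sigma'}\ \tr (A-Z)\rho'+\tr (Z-B)\sigma'+\lambda\epsilon .
\end{align*}
Here $Z$ is an operator, $\lambda$ is a scalar, and the last line is the minimax theorem. Take a minimizer, and let $a,b\in[-1,1]$ be the largest eigenvalues of $A-Z$ and $Z-B$. Then $v(A,B)=a+b+\lambda\epsilon$, and
\begin{equation}
0\ \le\ Z\ \le\ \lambda,\qquad\quad A-a\ \le\ Z\ \le\ B+b .
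\label{eq:sandwich}
\end{equation}

If states $\rho,\sigma$ have $\tr A\rho-\tr B\sigma>v(A,B)$, it follows that $Z/\lambda$ distinguishes them with advantage more than $\epsilon$. The difficulty is that $Z$ solves an exponentially large semidefinite program, and we need it to be efficient whenever $A$ and $B$ are. When $A$ and $B$ commute, the positive part of $A-a$ will do. In general, an operator above both $0$ and $L$ need not be above the positive part of $L$, as is shown by
$$L=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad U=\begin{pmatrix}2&\sqrt2\\ \sqrt2&1\end{pmatrix}.$$

We solve this problem for any two lower bounds and any two upper bounds. Let $L_0,L_1,U_0,U_1$ be Hermitian with norm at most $2$, and suppose that some unknown Hermitian $Z$ satisfies
\begin{equation}
\forall i,j\in\{0,1\}:\quad L_i\le Z\le U_j .
\label{eq:promise}
\end{equation}
We set up a control problem whose state is a vector. A move from $x$ to $y$ is charged, alternately, one of the two costs
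$$c_U(x,y)=\tfrac14\big(U_0[x+y]+U_1[x-y]\big),\qquad c_L(x,y)=-\tfrac14\big(L_0[x+y]+L_1[x-y]\big).$$
By Equation \ref{eq:promise} and the parallelogram identity,
\begin{equation}
c_U(x,y)\ \ge\ \tfrac12\big(Z[x]+Z[y]\big),\qquad c_L(x,y)\ \ge\ -\tfrac12\big(Z[x]+Z[y]\big).
\label{eq:costs}
\end{equation}
Fix $\delta\in(0,1]$. Starting from $V_0=W_0=I$, define the optimal costs with $t$ moves remaining:
\begin{equation}
\begin{aligned}
V_t[x]\quad&=\quad\min_y\ c_U(x,y)+\delta\lVert y\rVert^2+W_{t-1}[y],\\
W_t[x]\quad&=\quad\min_y\ c_L(x,y)+\delta\lVert y\rVert^2+V_{t-1}[y].
\end{aligned}
\label{eq:bellman}
\end{equation}
This recursion does not involve $Z$, but it recovers an operator that is almost as good.

\begin{lemma}
\label{lem:interp}
Under Equation \ref{eq:promise}, the recursion defines Hermitian operators $V_t,W_t$ of norm at most $1$. For $H=\lceil2/\delta\rceil$, the operator $\bar Z=\frac1H\sum_{t=1}^H(V_t-W_t)$ satisfies $L_i-2\delta\le\bar Z\le U_j+2\delta$ for all $i,j$.
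\end{lemma}

\noindent\textbf{Proof: } We show by induction that $V_t\ge Z/2$ and $W_t\ge -Z/2$. This holds at $t=0$ because $\lVert Z\rVert\le2$. Given the claim at $t-1$, Equation \ref{eq:costs} shows that the expression minimized in the definition of $V_t$ is at least $\frac12Z[x]+\delta\lVert y\rVert^2$. It is thus a Hermitian form in $(x,y)$ that is positive definite in $y$. Its minimum over $y$ is attained, is a Hermitian form in $x$, and is at least $\frac12Z[x]$. The argument for $W_t$ is the same.

In particular $V_t,W_t\ge-I$. The move $y=0$ gives $V_t,W_t\le I$. The moves $y=x$ and $y=-x$ give
$$V_t\ \le\ U_j+\delta+W_{t-1},\qquad W_t\ \le\ -L_i+\delta+V_{t-1}$$
for all $i,j$. Rearranging,
$$L_i-\delta+(V_t-V_{t-1})\quad\le\quad V_t-W_t\quad\le\quad U_j+\delta+(W_{t-1}-W_t).$$
On averaging over $t=1,\dots,H$, each bracketed difference telescopes to an operator of norm at most $2/H\le\delta$. \qed

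\medskip
Evaluating Equation \ref{eq:bellman} step by step would nest $H$ matrix inversions, at a cost exponential in $H$. We avoid this by minimizing over the whole trajectory at once. Writing $c_k=c_U$ for odd $k$ and $c_k=c_L$ for even $k$,
$$V_t[x_0]=\min_{x_1,\dots,x_t}\ \sum_{k=1}^t\Big(c_k(x_{k-1},x_k)+\delta\lVert x_k\rVert^2\Big)+\lVert x_t\rVert^2 .$$
Let $J_t$ be the $t\times t$ block matrix of this form in $(x_1,\dots,x_t)$ when $x_0=0$. In that case the bounds of Equation \ref{eq:costs} cancel along the trajectory, leaving $\sum_kc_k\ge\pm\frac12Z[x_t]\ge-\lVert x_t\rVert^2$. Hence $J_t\ge\delta$. The terms containing $x_0$ are $\frac14(U_0+U_1)[x_0]+2\operatorname{Re}\langle x_0,Cx_1\rangle$, where $C=\frac14(U_0-U_1)$. Completing the square yields
\begin{equation}
V_t\ =\ \tfrac14(U_0+U_1)-C\,(J_t^{-1})_{11}\,C .
\label{eq:schur}
\end{equation}
The same formula gives $W_t$ after exchanging $(U_0,U_1)$ with $(-L_0,-L_1)$. Each value function therefore needs only one inversion of a well-conditioned matrix, which a quantum circuit can apply coherently. Appendix \ref{app:circuit} carries this out and proves the following.

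\begin{lemma}
\label{lem:circuit}
Let $A$ and $B$ each be an average of $k$ effects in $\T_s$. Let $\lambda\in[0,1]$ and $a,b\in[-1,1]$ be such that Equation \ref{eq:sandwich} has a solution, and let $\delta\in(0,1]$. Then there are a Hermitian $\tilde Z$ and a test of size $s\cdot\poly(n,k,1/\delta)$, with effect $E$, such that
$$A-a-4\delta\ \le\ \tilde Z\ \le\ B+b+4\delta,\qquad\quad \Big\lVert E-\frac{\tilde Z+4\delta}{\lambda+8\delta}\Big\rVert\le2\delta .$$
\end{lemma}

\subsection{Bounding Computational Overlap}

With an efficient interpolant in hand, we can prove the hardcore lemma.

\begin{theorem}
\label{thm:hardcore}
Let $\epsilon\in[0,1]$, $\eta\in(0,1]$ and $S=s\cdot\poly(n,1/\eta)$. If two $n$-qubit states satisfy $\Delta_S(\rho,\sigma)\le\epsilon$, then there are $n$-qubit states $\rho',\sigma'$ with
$$\Delta(\rho',\sigma')\le\epsilon\qquad\text{and}\qquad\Delta_s(\rho,\rho')+\Delta_s(\sigma,\sigma')\le\eta .$$
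\end{theorem}

\noindent\textbf{Proof: } Let $A$ and $B$ range over the convex hull of $\T_s$. By the minimax theorem,
\begin{align*}
\min_{\K_\epsilon}\ \Delta_s(\rho,\rho')+\Delta_s(\sigma,\sigma')\quad&=\quad\min_{\K_\epsilon}\ \max_{A,B}\ \tr A(\rho-\rho')+\tr B(\sigma'-\sigma)\\
&=\quad\max_{A,B}\ \tr A\rho-\tr B\sigma-v(A,B).
\end{align*}
We fix $A$ and $B$ and show that the last expression is at most $\eta$. Set $\delta=\eta/32$.

By the matrix Hoeffding inequality \citep{tropp}, the average of $k$ independent random effects with mean $A$ is more than $\delta$ from $A$ in norm with probability at most $2^{n+1}e^{-k\delta^2/8}$. So $A$ and $B$ are each within $\delta$ of an average of $k=O(n/\delta^2)$ members of $\T_s$. We replace them by these averages, which changes $\tr A\rho-\tr B\sigma-v(A,B)$ by at most $4\delta$.

For the new $A$ and $B$, choose $\lambda,a,b$ as in Equation \ref{eq:sandwich}, and take $\tilde Z$ and $E$ from Lemma \ref{lem:circuit}. We choose the polynomial in $S$ so that $E\in\T_S$, which gives $\tr E(\rho-\sigma)\le\epsilon$. Since $\rho-\sigma$ has trace $0$ and trace norm at most $2$,
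\begin{align*}
\tr A\rho-\tr B\sigma\quad&\le\quad a+b+8\delta+\tr\tilde Z(\rho-\sigma)\\
&\le\quad a+b+8\delta+(\lambda+8\delta)\big(\tr E(\rho-\sigma)+4\delta\big)\\
&\le\quad a+b+8\delta+(\lambda+8\delta)(\epsilon+4\delta)\\
&\le\quad a+b+\lambda\epsilon+21\delta\\
&=\quad v(A,B)+21\delta .
\end{align*}
The fourth line uses $\lambda,\epsilon\le1$ and $32\delta\le1$. The total error is $25\delta\le\eta$. \qed

\subsection{A Tight Bound on Distinguishing Advantage}

We can now exchange every factor for one that has true overlap, and multiply the overlaps.

\begin{theorem}
\label{thm:product}
Let $\eta\in(0,1]$, and suppose Equation \ref{eq:condition} holds with $S=s\cdot\poly(n,m,1/\eta)$. Then
\begin{equation}
\Delta_s\Big(\bigotimes_{i=1}^m\rho_i,\ \bigotimes_{i=1}^m\sigma_i\Big)\ \le\ 1-\prod_{i=1}^m(1-\epsilon_i)+\eta .
\label{eq:main}
\end{equation}
The main term is optimal for all $\epsilon_1,\dots,\epsilon_m$.
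\end{theorem}

\noindent\textbf{Proof: } Apply Theorem \ref{thm:hardcore} to each pair with error $\eta/m$, obtaining $\rho_i'$ and $\sigma_i'$. Then
\begin{align*}
\Delta_s(\otimes_i\rho_i,\otimes_i\sigma_i)\quad&\le\quad\Delta_s(\otimes_i\rho_i,\otimes_i\rho'_i)+\Delta(\otimes_i\rho'_i,\otimes_i\sigma'_i)+\Delta_s(\otimes_i\sigma'_i,\otimes_i\sigma_i)\\
&\le\quad\Delta(\otimes_i\rho'_i,\otimes_i\sigma'_i)+\sum_i\big(\Delta_s(\rho_i,\rho_i')+\Delta_s(\sigma_i,\sigma_i')\big)\\
&\le\quad1-\prod_i(1-\epsilon_i)+\eta .
\end{align*}
The second line is Equation \ref{eq:hybrid}, and the third applies Equation \ref{eq:supermult} a total of $m-1$ times. Optimality is shown in Section \ref{sec:tight}. \qed

\medskip
Three special cases help to interpret Equation \ref{eq:main}:
\begin{itemize}
\item When $\sum_i\epsilon_i$ is small, the main term agrees to first order with the hybrid bound.
\item When $m=2$ and $\epsilon_1=\epsilon_2=\frac12$, the hybrid bound is $1$ and ours is $\frac34+\eta$.
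\item When $n$ and $m$ are polynomial in a security parameter and Equation \ref{eq:condition} holds for every polynomial $S$, we may take $\eta$ to be any inverse polynomial. The excess over the main term is then negligible.
\end{itemize}

\subsection{Proof of Tightness}
\label{sec:tight}

The classical erasure example attains the bound. For orthogonal basis states $|0\rangle,|1\rangle,|\bot\rangle$, let
$$\rho_i=\epsilon_i|0\rangle\langle0|+(1-\epsilon_i)|\bot\rangle\langle\bot|,\qquad\sigma_i=\epsilon_i|1\rangle\langle1|+(1-\epsilon_i)|\bot\rangle\langle\bot| .$$
These states have trace distance $\epsilon_i$, so Equation \ref{eq:condition} holds for every $S$. Consider the test of size $O(m)$ that accepts when some register holds $|0\rangle$. It never accepts $\otimes_i\sigma_i$, and it accepts $\otimes_i\rho_i$ with probability $1-\prod_i(1-\epsilon_i)$.

Theorem \ref{thm:hardcore} is tight on the same example. By the triangle inequality, any replacement pair has $\Delta(\rho',\sigma')\ge\Delta_s(\rho,\sigma)-\eta=\epsilon-\eta$.

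\subsection{Extracting Pseudorandom Bits}

Theorem \ref{thm:hardcore} transfers other statistical facts in the same way. Suppose that an adversary receives the state $\rho^0$ or $\rho^1$ according to a secret bit, and that $\Delta_S(\rho^0,\rho^1)\le\epsilon$ with $S$ as in Theorem \ref{thm:product}. For a uniform string $x\in\{0,1\}^m$, the adversary holds $\rho^x=\otimes_i\rho^{x_i}$. Let $h$ be drawn from a two-universal hash family with output length
$$1\ \le\ r\ \le\ (1-\epsilon)m-c\sqrt{m\log(2/\eta)},$$
where $c$ is a sufficiently large absolute constant. We claim that tests of size $s$ distinguish $(h,h(x),\rho^x)$ from $(h,u,\rho^x)$, for an independent uniform $u$, with advantage at most $3\eta$.

To see this, let $\rho'^0,\rho'^1$ be given by Theorem \ref{thm:hardcore} with error $\eta/m$. Equation \ref{eq:hybrid} gives $\Delta_s(\rho^x,\rho'^x)\le\eta$ for every $x$. Conditioning on the classical variables and treating them as advice, we can substitute $\rho'^x$ in both experiments at a total cost of $2\eta$. The Holevo information of two equally likely states, in bits, is at most their trace distance \citep{briet}. Each secret bit therefore now has conditional entropy at least $1-\epsilon$. By the quantum asymptotic equipartition property \citep{tomamichel}, the $\frac\eta4$-smooth conditional min-entropy of $x$ is at least $(1-\epsilon)m-O(\sqrt{m\log(2/\eta)})$. By the leftover hash lemma \citep{renner}, hashing to $O(\log(2/\eta))$ fewer bits than this leaves the two experiments within trace distance $\eta$. Since $r\ge1$ forces $m\ge c^2\log(2/\eta)$, this last loss is absorbed into $c$, and the claim follows.

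The rate $1-\epsilon$ cannot be raised. In the erasure example only about $(1-\epsilon)m$ bits are unknown, and Gaussian elimination detects a linear hash of any higher rate.

\subsection{Application to Sequential Processes}

The simulation lemma compares two processes in which each step acts on the result of the one before. We end with its computational quantum counterpart. Let $\Phi_1,\dots,\Phi_m$ and $\Psi_1,\dots,\Psi_m$ be channels on $n$ qubits. Assume that each is computed by a circuit of size $s$, which may use advice and discard qubits, and that
\begin{equation}
\forall t,\ \forall\text{ states }\tau:\quad\Delta_S\big(\Phi_t(\tau),\Psi_t(\tau)\big)\le\epsilon_t\le1 .
\label{eq:seq-condition}
\end{equation}
An adaptive agent is covered by counting its memory among the $n$ qubits, and its actions as steps with $\Phi_t=\Psi_t$. The usual accumulation of errors \citep{aharonov} bounds the final advantage by $\sum_t\epsilon_t$. Because errors can now add coherently, the tight bound is different from that of Theorem \ref{thm:product}.

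\begin{theorem}
\label{thm:seq}
Let $\eta\in(0,1]$, and suppose Equation \ref{eq:seq-condition} holds with $S=s\cdot\poly(n,m,1/\eta)$. Then for every initial state $\tau$,
$$\Delta_s\big(\Phi_m\cdots\Phi_1(\tau),\ \Psi_m\cdots\Psi_1(\tau)\big)\ \le\ \sin\Big(\min\Big\{\frac\pi2,\ \sum_{t=1}^m\arcsin\epsilon_t\Big\}\Big)+\eta .$$
The main term is optimal for all $\epsilon_1,\dots,\epsilon_m$.
\end{theorem}

For unbounded observers, angles are known to add in this way for unitary channels \citep{acin}, and for general channels when the error is measured by fidelity \citep{yuan}. Theorem \ref{thm:seq} assumes only a bound on the advantage of efficient tests. Appendix \ref{app:seq} contains the proof and a matching example.

\section{Conclusion}

The linear hybrid bound overstates how quickly weak indistinguishability is lost. We have shown that independent quantum states obey the same multiplicative law as classical distributions, because any overlap that is apparent to efficient tests can be realized by states that those tests cannot tell from the originals. Our reductions are non-uniform and use quantum advice, and we have not optimized their polynomial overhead. A uniform version of Theorem \ref{thm:product} for efficiently preparable states is left open.

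\begin{thebibliography}{99}\small
\bibitem[Ac\'in(2001)]{acin} A. Ac\'in. Statistical distinguishability between unitary operations. \textit{Physical Review Letters}, 87:177901, 2001.
\bibitem[Aharonov et al.(1998)]{aharonov} D. Aharonov, A. Kitaev, and N. Nisan. Quantum circuits with mixed states. \textit{STOC}, 1998.
\bibitem[Bostanci et al.(2024)]{bostanci} J. Bostanci, L. Qian, N. Spooner, and H. Yuen. An efficient quantum parallel repetition theorem and applications. \textit{STOC}, 2024.
\bibitem[Bri\"et and Harremo\"es(2009)]{briet} J. Bri\"et and P. Harremo\"es. Properties of classical and quantum Jensen--Shannon divergence. \textit{Physical Review A}, 79:052311, 2009.
\bibitem[Chen et al.(2017)]{chen} Y.-H. Chen, K.-M. Chung, C.-Y. Lai, S. Vadhan, and X. Wu. Computational notions of quantum min-entropy. arXiv:1704.07309, 2017.
\bibitem[Dritschel(2004)]{dritschel} M. Dritschel. On factorization of trigonometric polynomials. \textit{Integral Equations and Operator Theory}, 49, 2004.
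\bibitem[Geier(2022)]{geier} N. Geier. A tight computational indistinguishability bound for product distributions. \textit{TCC}, 2022.
\bibitem[Gily\'en et al.(2019)]{gilyen} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. \textit{STOC}, 2019. Full version arXiv:1806.01838.
\bibitem[Halevi and Rabin(2008)]{halevi} S. Halevi and T. Rabin. Degradation and amplification of computational hardness. \textit{TCC}, 2008.
\bibitem[Holenstein(2005)]{holenstein} T. Holenstein. Key agreement from weak bit agreement. \textit{STOC}, 2005.
\bibitem[Impagliazzo(1995)]{impagliazzo} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \textit{FOCS}, 1995.
\bibitem[Kimmel et al.(2017)]{kimmel} S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. Yoder. Hamiltonian simulation with optimal sample complexity. \textit{npj Quantum Information}, 3:13, 2017.
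\bibitem[Lloyd et al.(2014)]{lloyd} S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. \textit{Nature Physics}, 10, 2014.
\bibitem[Lobel and Parr(2024)]{lobel} S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
\bibitem[Marcussen et al.(2025)]{marcussen} C. Marcussen, A. Putterman, and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. \textit{CCC}, 2025.
\bibitem[Maurer and Tessaro(2010)]{maurer} U. Maurer and S. Tessaro. A hardcore lemma for computational indistinguishability: Security amplification for arbitrarily weak PRGs with optimal stretch. \textit{TCC}, 2010.
\bibitem[Nuradha et al.(2026)]{nuradha} T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde, and M. Xu. Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing. arXiv:2611.30038, 2026.
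\bibitem[Renner(2005)]{renner} R. Renner. \textit{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.
\bibitem[Tomamichel et al.(2009)]{tomamichel} M. Tomamichel, R. Colbeck, and R. Renner. A fully quantum asymptotic equipartition property. \textit{IEEE Transactions on Information Theory}, 55, 2009.
\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[Willems(1971)]{willems} J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \textit{IEEE Transactions on Automatic Control}, 16, 1971.
\bibitem[Wolf et al.(2009)]{wolf} M. M. Wolf, D. P\'erez-Garc\'ia, and C. Fern\'andez. Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory. \textit{Physical Review Letters}, 103:230402, 2009.
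\bibitem[Yuan and Fung(2017)]{yuan} H. Yuan and C.-H. F. Fung. Fidelity and Fisher information on quantum channels. \textit{New Journal of Physics}, 19:113039, 2017.
\end{thebibliography}

\appendix

\section{Full Proof of Lemma \ref{lem:circuit}}
\label{app:circuit}

We use block encodings in a form that allows for advice. An \textit{encoding} of an operator $X$ is a unitary $R$ on the input and an ancilla register, together with a pure ancilla state $\omega$, such that $\langle\omega|R|\omega\rangle=X$. The unitary is a product of two-qubit gates and of reflections $I-2|\phi\rangle\langle\phi|$, where $\phi$ is any pure state of any subset of the qubits. The encoding has \textit{cost} $q$ if it uses at most $q$ reflections, $qs$ two-qubit gates and $qs$ ancilla qubits. A controlled reflection is a reflection about $|1\rangle|\phi\rangle$, so adding a control qubit multiplies the cost by a constant. We need four standard rules.

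\paragraph{Rule 1: Tests to encodings}
Every $E\in\T_s$ has an encoding of cost $O(1)$. With the purified advice as $\omega$, run the circuit, apply the sign $-1$ to the rejecting outcome, and undo the circuit. This encodes $2E-I$, and averaging with $I$ by the next rule gives $E$.

\paragraph{Rule 2: Algebra}
Given encodings of cost $q$, a product or tensor product of two operators has cost $O(q)$, using separate ancillas. An average of $r$ operators has cost $O(rq)$. For this, add to $\omega$ the uniform superposition of the $r$-bit strings of weight one, and let the $j$-th bit control the $j$-th unitary. An explicit $t\times t$ matrix of norm at most $1$, padded with zeros to act on qubits, has cost $\poly(t)$ through a unitary dilation. This includes scalars in $[-1,1]$. Finally, the $(1,1)$ block of an encoded block matrix is encoded by moving the index register into the ancilla.

\paragraph{Rule 3: Functions}
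Let $X$ be Hermitian with an encoding of cost $q$, let $f:[-1,1]\to[-1,1]$ be odd and $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $\xi\in(0,1]$. Then some Hermitian operator within $\xi$ of $f(X)$ has an encoding of cost $O(q\Lambda/\xi)$.

Indeed, Jackson's theorem approximates $f$ by a polynomial. Taking its odd part and rescaling gives a real odd polynomial $p$ of degree $d=O(\Lambda/\xi)$ with $|p|\le1$ and $|p-f|\le\xi$ on $[-1,1]$. For any such $p$, \citet[Corollary 18 and Lemma 19]{gilyen} encode $p(X)$ exactly. Their circuit uses $O(1)$ additional qubits and $O(d)$ applications of $R$, $R^\dagger$, two-qubit gates, and NOT gates controlled on $|\omega\rangle\langle\omega|$. The last of these is the reflection about $|-\rangle|\omega\rangle$.

\paragraph{Rule 4: Encodings to tests}
Let $Y$ be a Hermitian operator on $n$ qubits with an encoding of cost $q$. Then some test of size $s\cdot\poly(n,q,1/\delta)$ has an effect within $\delta$ of $(I+Y)/2$.

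With $\omega$ as advice, the Hadamard test on $R$ has effect exactly $(I+Y)/2$, so it remains to remove the reflections. A reflection equals $\exp(-i\pi|\phi\rangle\langle\phi|)$. It can be implemented to diamond-norm error $\xi$ by $O(1/\xi)$ partial swaps with fresh copies of $\phi$, and a partial swap takes a number of gates linear in the number of qubits \citep{lloyd,kimmel}. We take $\xi=\delta/q$ and add these copies to the advice.

\medskip
We now apply Section \ref{sec:interp} to
$$L_0=0,\qquad L_1=A-a,\qquad U_0=\lambda,\qquad U_1=B+b .$$
These operators have norm at most $2$, and they satisfy Equation \ref{eq:promise} by assumption. By Rules 1 and 2, each $L_i/2$ and $U_j/2$ has an encoding of cost $O(k)$. So do $\frac14(U_0+U_1)$ and $C$.

\paragraph{The block matrix}
Let $e_1,\dots,e_t$ be the standard basis of $\mathbb{C}^t$, and let $e_0=0$. Define
$$G^{\rm odd}_\pm=\frac12\sum_{1\le j\le t,\ j\text{ odd}}(e_{j-1}\pm e_j)(e_{j-1}\pm e_j)^{\top},$$
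and define $G^{\rm even}_\pm$ by the same sum over even $j$. The summands have disjoint supports, so these matrices have norm at most $1$. From the definition of $J_t$,
$$J_t=G^{\rm odd}_+\otimes\frac{U_0}2+G^{\rm odd}_-\otimes\frac{U_1}2-G^{\rm even}_+\otimes\frac{L_0}2-G^{\rm even}_-\otimes\frac{L_1}2+\delta I\otimes I+e_te_t^{\top}\otimes I .$$
Rule 2 therefore encodes $J_t/6$, whose spectrum lies in $[\kappa,1]$ for $\kappa=\delta/6$.

\paragraph{The interpolant}
Let $f(z)=z/\kappa$ for $|z|\le\kappa$, and $f(z)=\kappa/z$ otherwise. This function is odd, bounded by $1$ and $(1/\kappa)$-Lipschitz, and $f(J_t/6)=\delta J_t^{-1}$. Padding with zeros does not affect its $(1,1)$ block. Rule 3 encodes a Hermitian $F_t$ within $\delta^2$ of $f(J_t/6)$. Put
$$\tilde V_t=\tfrac14(U_0+U_1)-\delta^{-1}\,C\,(F_t)_{11}\,C .$$
By Equation \ref{eq:schur} and $\lVert C\rVert\le1$, we have $\lVert\tilde V_t-V_t\rVert\le\delta$. Rule 2 encodes $\delta\tilde V_t/2$. We construct $\tilde W_t$ in the same way, and set
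$$\tilde Z=\frac1H\sum_{t=1}^H(\tilde V_t-\tilde W_t).$$
Then $\delta\tilde Z/4$ is an average of $2H$ encoded operators, and $\lVert\tilde Z-\bar Z\rVert\le2\delta$. Lemma \ref{lem:interp} gives
$$-4\delta\ \le\ \tilde Z\ \le\ \lambda+4\delta,\qquad\quad A-a-4\delta\ \le\ \tilde Z\ \le\ B+b+4\delta .$$

\paragraph{The test}
By the first pair of inequalities, $Y=(2\tilde Z-\lambda)/(\lambda+8\delta)$ has norm at most $1$. Averaging $\delta\tilde Z/4$ with $-\delta\lambda/8$ encodes $Y/\Lambda$, where
$$1\ \le\ \Lambda=\frac{16}{\delta(\lambda+8\delta)}\ \le\ \frac2{\delta^2}.$$
Rule 3, applied to the function $\Lambda z$ clipped to $[-1,1]$, encodes a Hermitian operator within $\delta$ of $Y$. Rule 4 then gives a test whose effect is within $2\delta$ of
$$\frac{I+Y}2=\frac{\tilde Z+4\delta}{\lambda+8\delta}.$$
The rules were nested to a constant depth, and each increases the cost by a factor polynomial in $k$ and $1/\delta$. The test therefore has size $s\cdot\poly(n,k,1/\delta)$. \qed

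\section{Proof of Sequential Bound}
\label{app:seq}

For $d,\epsilon\in[0,1]$, define the symmetric function
$$g(d,\epsilon)=\sin\big(\min\{\pi/2,\ \arcsin d+\arcsin\epsilon\}\big).$$
It equals $d\sqrt{1-\epsilon^2}+\epsilon\sqrt{1-d^2}$ for $d\le\sqrt{1-\epsilon^2}$, and it equals $1$ afterwards. Differentiating shows that it is nondecreasing, concave and $1$-Lipschitz in each argument. We first prove a statistical bound for one step.

\begin{lemma}
\label{lem:step}
Let $0\le A,B\le I$ satisfy $\lVert A-B\rVert\le d$, and let $\Delta(\rho,\sigma)\le\epsilon$. Then $|\tr A\rho-\tr B\sigma|\le g(d,\epsilon)$.
\end{lemma}

\noindent\textbf{Proof: } Let $X=2A-I$ and $Y=2B-I$. These have norm at most $1$, and $\lVert X-Y\rVert\le2d$.

First take vectors $x,y$ with $\lVert x\rVert^2+\lVert y\rVert^2=2$, and choose their phases so that $\langle x,y\rangle=\cos\varphi$ with $\varphi\in[0,\pi/2]$. Then
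$$\lVert xx^\dagger-yy^\dagger\rVert_1=\sqrt{(\lVert x\rVert^2+\lVert y\rVert^2)^2-4|\langle x,y\rangle|^2}=2\sin\varphi .$$
For $\nu\ge0$, let $z=\sqrt\nu\,(x+y)/\lVert x+y\rVert$, so that
$$\lVert x\pm z\rVert^2+\lVert y\pm z\rVert^2=2+2\nu\pm2\sqrt{\nu(2+2\cos\varphi)} .$$
Using $X[x]-X[z]=\operatorname{Re}\langle x-z,X(x+z)\rangle$, and then the Cauchy--Schwarz inequality,
\begin{align*}
X[x]-Y[y]\quad&=\quad(X[x]-X[z])+(Y[z]-Y[y])+(X-Y)[z]\\
&\le\quad\lVert x-z\rVert\lVert x+z\rVert+\lVert y-z\rVert\lVert y+z\rVert+2d\nu\\
&\le\quad2\sqrt{(\nu-\cos\varphi)^2+\sin^2\varphi}+2d\nu .
\end{align*}
Let $\alpha=\arcsin d$. If $\alpha+\varphi<\pi/2$, the choice $\nu=\cos(\alpha+\varphi)/\cos\alpha$ makes the last line $2\sin(\alpha+\varphi)$. Otherwise $\nu=0$ makes it $2$. In both cases $X[x]-Y[y]\le2g(d,\sin\varphi)$.

By \citet[Lemma 3.5]{nuradha}, there are finitely many vectors $x_k,y_k$ such that
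$$\rho=\sum_kx_kx_k^\dagger,\qquad\sigma=\sum_ky_ky_k^\dagger,\qquad\lVert\rho-\sigma\rVert_1=\sum_k\lVert x_kx_k^\dagger-y_ky_k^\dagger\rVert_1 .$$
The weights $w_k=(\lVert x_k\rVert^2+\lVert y_k\rVert^2)/2$ sum to $1$, and we discard any that vanish. Let $\varphi_k$ be the angle of the pair $(x_k,y_k)/\sqrt{w_k}$. The last identity says that $\sum_kw_k\sin\varphi_k=\Delta(\rho,\sigma)$. By concavity and monotonicity,
$$\tr A\rho-\tr B\sigma\ =\ \frac12\sum_k\big(X[x_k]-Y[y_k]\big)\ \le\ \sum_kw_k\,g(d,\sin\varphi_k)\ \le\ g(d,\epsilon).$$
Exchanging $(A,\rho)$ with $(B,\sigma)$ gives the other sign. \qed

\medskip
To prove Theorem \ref{thm:seq} we work backwards in time, so that the overhead of Theorem \ref{thm:hardcore} does not compound. Fix a final test $E\in\T_s$. Let $A_t$ be the effect of running $\Phi_{t+1},\dots,\Phi_m$ and then $E$, and let $B_t$ be the corresponding effect for $\Psi$. Both lie in $\T_{(m+1)s}$. Let $d_t=\lVert A_t-B_t\rVert\in[0,1]$. Then $d_m=0$, and $d_0$ bounds the advantage of $E$ from every initial state.

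Choose a state $\tau$ attaining $d_{t-1}=|\tr(A_{t-1}-B_{t-1})\tau|$. Apply Theorem \ref{thm:hardcore} to $\Phi_t(\tau)$ and $\Psi_t(\tau)$, with size $(m+1)s$ and error $\eta/m$, obtaining $\rho'$ and $\sigma'$. By Lemma \ref{lem:step},
\begin{align*}
d_{t-1}\quad&=\quad|\tr A_t\Phi_t(\tau)-\tr B_t\Psi_t(\tau)|\\
&\le\quad|\tr A_t\rho'-\tr B_t\sigma'|+\eta/m\\
&\le\quad g(d_t,\epsilon_t)+\eta/m .
\end{align*}
Since $g$ is nondecreasing and $1$-Lipschitz, backward induction gives
$$d_t\ \le\ \sin\Big(\min\Big\{\frac\pi2,\ \sum_{j>t}\arcsin\epsilon_j\Big\}\Big)+\frac{(m-t)\eta}m .$$
The case $t=0$ is the stated bound. \qed

\subsection{Proof of Tightness}

Choose angles $0\le\theta_t\le\arcsin\epsilon_t$ whose sum is $\Theta=\min\{\pi/2,\sum_t\arcsin\epsilon_t\}$. Let $\Phi_t$ be the identity, and let $\Psi_t$ apply the real rotation $R_t$ through the angle $\theta_t$ to the first qubit. Every unit vector $\psi$ has $\operatorname{Re}\langle\psi,R_t\psi\rangle=\cos\theta_t$. The two outputs are therefore within trace distance $\sin\theta_t\le\epsilon_t$ on pure inputs, and by convexity on all inputs, so Equation \ref{eq:seq-condition} holds for every $S$. Starting from $|0\rangle$, the two processes end in $|0\rangle$ and $\cos\Theta\,|0\rangle+\sin\Theta\,|1\rangle$. A test with one gate distinguishes these with advantage $\sin\Theta$.

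\end{document}
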